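# Explaining Reactive Systems on the Fly: Tight Bounds for Minimal Sufficient Reasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frenkel and Rutman Moshe find a minimal sufficient reason for an LTL effect on one given trace of a reactive system. We ask for an *explainer*, which reads any trace satisfying the effect and marks a minimal sufficient reason as the trace unfolds. For explicitly given Mealy machines and LTL effects, deciding whether an explainer exists is 3EXPTIME-complete if it must answer immediately, and 4EXPTIME-complete if it may lag by some constant delay. In the worst case, an immediate explainer needs triply exponentially many states, and the least sufficient delay is quadruply exponential. For the fixed effect "eventually ok", each bound is exactly one exponential lower. All lower bounds hold even when every trace satisfying the effect has a finite minimal sufficient reason.

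## 1 Introduction

In this work, we ask whether the behavior of a reactive system can be explained while the system is running. Frenkel and Rutman Moshe [6] recently carried *sufficient reasons* over from classifiers to reactive systems. A sufficient reason is a set of input events whose values guarantee an effect, whatever the other inputs are. Given one ultimately periodic trace, their algorithm finds a minimal sufficient reason (MSR), if there is one, in at most triply exponential time [6, Theorem 3].

A running system reveals its trace one step at a time, so it is natural to try to strengthen this result. We would like to construct a single device that runs next to the system and says of every event whether it belongs to the reason. We may allow it to wait a fixed number of steps before it answers.

Sufficiency alone is trivial to achieve, by marking everything. Minimality makes each mark a commitment: however the trace continues, the explainer must leave enough other events unmarked for this one to matter. We show that keeping these commitments is one exponential harder than synthesizing a system from its specification. LTL synthesis is 2EXPTIME-complete [14], and with delay it is 3EXPTIME-complete [11].

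**Contributions.** We prove the following tight bounds, where $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

| | Effect $\Diamond\mathit{ok}$, system with $n$ states | LTL effect of size $k$ |
|---|---|---|
| Existence of an explainer with delay 0 | 2EXPTIME-complete | 3EXPTIME-complete |
| States of a smallest such explainer | $\exp_2(\Theta(n))$ | $\exp_3(\Theta(k))$ |
| Existence of an explainer with some delay | 3EXPTIME-complete | 4EXPTIME-complete |
| Least delay, when one exists | $\exp_3(\Theta(n))$ | $\exp_4(\Theta(k))$ |

The bounds on states and delay are worst-case bounds, and in the last column they are attained on a fixed system. All lower bounds use a fixed set of propositions. They concern explainers, and we do not claim that the bound of [6] is tight for a single trace.

The main step is Theorem 2. It shows that minimality can simulate a game in which *every* suffix of the play must have *some* certificate, and that the simulation preserves the delay exactly.

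## 2 Preliminaries

**Systems and reasons.** As in [6], a system $T$ is a Mealy machine over input propositions IP and output propositions OP, given by its full transition table. Each input sequence $\alpha\in(2^{\mathrm{IP}})^\omega$ determines one trace. Given an LTL *effect* $\varphi$, we call $\alpha$ *good* if this trace satisfies $\varphi$, and *bad* otherwise.

An *event* is a pair $\langle t,a\rangle\in\mathbb N\times\mathrm{IP}$. We also read a set $R$ of events as the word with $R[t]=\{a\mid\langle t,a\rangle\in R\}$. An *$R$-variant* of $\alpha$ is an input sequence that agrees with $\alpha$ on all events of $R$. The set $R$ is a *sufficient reason* (SR) for $\alpha$ if all $R$-variants are good. It is an *MSR* if, in addition, no proper subset is an SR.

Supersets of SRs are SRs. Hence an SR $R$ is minimal iff every $e\in R$ has a *witness*, that is, a bad $(R\setminus\{e\})$-variant. Such a witness differs from $\alpha$ on $e$. An event is *critical* if flipping it alone makes $\alpha$ bad. Critical events belong to every SR.

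**Delay.** A function on infinite words has *delay $d$* if letter $t$ of its output depends only on letters $0,\dots,t+d$ of its input. For a length-preserving function on finite words we use the same definition, with the input padded by $\#^\omega$.

**Known results.** We write DFA, NBA and DPA for deterministic finite, nondeterministic Büchi and deterministic parity automata.

- **(F1)** An LTL formula $\varphi$ has an NBA with $2^{O(|\varphi|)}$ states [17]. An alternating Büchi automaton with $s$ states has an NBA with $2^{O(s)}$ states [12]. An NBA with $s$ states has a DPA with $2^{O(s\log s)}$ states and $O(s)$ priorities [13].
- **(F2)** A deterministic automaton with $s$ states and a Muller condition on $c$ colors has a DPA with $s\cdot2^{O(c\log c)}$ states and $O(c)$ priorities. Parity games with $s$ positions and $c$ priorities are positionally determined and solvable in time $s^{O(c)}$ [7].
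- **(F3)** Given a DPA with $s$ states over pairs of letters, one can decide in exponential time whether its language contains the graph of a total function with some delay. If so, delay $2^{\mathrm{poly}(s)}$ suffices [10].
- **(F4)** Every language in $(j+1)$EXPTIME is decided by an alternating Turing machine in space $\exp_j(\mathrm{poly})$ [2]. We may assume one tape, that all computations halt, and that each non-halting configuration has two successors, numbered 0 and 1.

## 3 Running Example

Consider a one-state system with inputs $a,b,c$.

**Waiting.** For $\Diamond a$ we can mark the first $a$ immediately. For $\Diamond(a\wedge\bigcirc a)$ we can mark the first two consecutive $a$'s with delay 1. Delay 0 is impossible, since $\langle0,a\rangle$ is in the only MSR for $\{a\}\{a\}\emptyset^\omega$ and outside the only MSR for $\{a\}\emptyset\{a\}\{a\}\emptyset^\omega$. For $(a\wedge\Diamond b)\vee\Diamond c$ no delay $d$ suffices, as $\{a\}\emptyset^d\{b\}\emptyset^\omega$ and $\{a\}\emptyset^d\{c\}\emptyset^\omega$ show.

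**Commitments.** Let $\varphi=\bigcirc\neg(a\wedge b)\wedge\neg(c\wedge\bigcirc a)$. The input $\emptyset^\omega$ has two MSRs, $\{\langle1,a\rangle\}$ and $\{\langle0,c\rangle,\langle1,b\rangle\}$. Without delay we must mark $\langle0,c\rangle$, because it is critical for $\emptyset\{a\}\emptyset^\omega$. We are then committed to leaving $\langle1,a\rangle$ unmarked, since the witness for $\langle0,c\rangle$ needs it. Our reduction creates such a commitment at every step.

## 4 Definitions

**Definition 1 (Explainers).** An *explainer* for $\langle\varphi,T\rangle$ is a function $E$ from input sequences to sets of events such that $E(\alpha)$ is an MSR for every good $\alpha$. We say that $E$ *marks* the events of $E(\alpha)$.

The next three definitions serve the lower bounds.

**Definition 2 (Ruler games).** A *ruler game* consists of alphabets $\Sigma$ and $\Gamma$, a DFA $\mathcal D$ over $\Sigma$, DFAs $\mathcal A_1,\dots,\mathcal A_h$ over $\Sigma\times\Gamma\times\{0,1\}$ called *tests*, and a *period* $m\ge1$.

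- A *ruler* is a finite binary word whose 1s, called *ticks*, are exactly its positions of the form $i,i+m,i+2m,\dots$, for some $i\geq0$. It may have no ticks.
- A *play* is a pair of words of equal length, $x\in\mathcal L(\mathcal D)$ from the environment and $y\in\Gamma^*$ from the player.
- A position $t$ *passes* $\mathcal A_j$ if $\mathcal A_j$ accepts the suffix of the play from $t$ together with some ruler. The play is *won* if every position passes every test.
- A *strategy* is a length-preserving $\sigma:\Sigma^*\to\Gamma^*$. It is *winning* if $(x,\sigma(x))$ is won for all $x\in\mathcal L(\mathcal D)$.

**Definition 3 (Counters).** A letter of $C=\{0,1\}^3$ consists of a *flag*, a *bit* and a *carry*. Each flagged letter begins a *block*, which is *complete* if another block follows it. The word $K_m\in C^\omega$ has blocks of length $m$. Their bits list $0,1,2,\dots$ modulo $2^m$, least significant bit first. A carry is 1 iff all earlier bits of its block are 1. A *wrap* of a word is its first position, or a flagged position that follows a block whose bits are all 1.

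The wraps of $K_m$ are the multiples of $m2^m$.

**Observation 1.** A nonempty word over $C$ is a prefix of $K_m$ iff:

- **(K1)** it begins with a flag, its first block has only 0 bits, and its carries follow the rule above;
- **(K2)** none of the positions $1,\dots,m-1$ is flagged; and
- **(K3)** whenever $p+m$ is a position, its flag is the flag at $p$, and its bit is the exclusive or of the bit and the carry at $p$.

Indeed, these conditions hold in $K_m$ and determine each letter from the earlier ones. Note that (K1) is a regular condition that does not depend on $m$.

**Definition 4 (Tilings).** Let $\Delta$ be a finite set of *tiles*, some of which are *row starts*. Let $V\subseteq\Delta^2$, and let $\mathcal H$ be a DFA over $\Delta$. A word $\tau\in\Delta^*$ is *$M$-consistent* if its row starts are exactly at the multiples of $M$, and $(\tau[p],\tau[p+M])\in V$ whenever $p+M<|\tau|$. An *$M$-tiling* is an $M$-consistent word of $\mathcal L(\mathcal H)$. A row is *complete* if another row follows it.

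We encode the computations of a fixed Turing machine in the usual way, with one row per step, and let halting configurations repeat forever. A tile records the transition taken and the content of one cell before and after the step, including the state if the head is there. The relation $V$ matches "after" with "before". For an input $w$, a DFA $\mathcal H_w$ with $O(|w|)$ states checks that every complete row describes a step, and that the first complete row starts from the initial configuration.

Thus, for $M>|w|$, the complete rows of an $M$-tiling form a computation on $w$. Conversely, every finite prefix of the encoding of a computation within $M$ cells is an $M$-tiling.

**Problem Definition.** Given $\varphi$ and $T$, we ask whether there is an explainer with delay 0, and how many states a Mealy machine needs to compute one. We also ask whether there is an explainer with some delay, and how large the least delay can be.

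## 5 Explainers and Games

### 5.1 Automata Encoding of Minimal Sufficient Reasons

Let $T$ have $n$ states. Its product with an NBA for $\neg\varphi$ gives an NBA $\mathcal B$ for the bad input sequences, with $N=n\cdot2^{O(|\varphi|)}$ states.

**Theorem 1.**

1. If there is an explainer with delay 0, then one is computed by a Mealy machine with $\exp_2(O(N))$ states. Existence is decidable in 3EXPTIME, and in 2EXPTIME for every fixed effect.
2. If there is an explainer with some delay, then there is one with delay $\exp_3(O(N))$. Existence is decidable in 4EXPTIME, and in 3EXPTIME for every fixed effect.

*Proof.* Explainers are the functions whose graphs lie in
$$L=\{(\alpha,R)\mid \alpha\text{ is bad, or }R\text{ is an SR and every event of }R\text{ has a witness}\}.$$
Both "$\alpha$ is bad" and "$R$ is not an SR" have NBAs with $N$ states. The second one guesses a variant.

For the remaining condition, let $S_t$ be the set of states that $\mathcal B$ reaches on the length-$t$ prefixes of $R$-variants. An event $\langle t,a\rangle\in R$ has a witness iff some state of $S_t$ has a transition, on a letter that agrees with $\alpha[t]$ on $R[t]\setminus\{a\}$, to a state from which $\mathcal B$ accepts the rest of some $R$-variant.

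On words annotated with the sets $S_t$, an alternating Büchi automaton with $N+1$ states checks this for all events. An accepting main state loops, and launches one copy of $\mathcal B$ for each $a\in R[t]$. We remove alternation by (F1) and compute $S_t$ by the subset construction, which gives an NBA with $2^{O(N)}$ states.

Now determinize the three NBAs. On their product, $L$ is a Muller condition on triples of priorities. By (F2), $L$ has a DPA with $\exp_2(O(N))$ states and $2^{O(N)}$ priorities, over an alphabet polynomial in $|T|$.

For item 1, solve the parity game in which the environment chooses $\alpha[t]$ and the explainer replies with $R[t]$. A positional winning strategy is a Mealy machine on the states of the DPA. Item 2 follows from (F3). ∎

### 5.2 Encoding Ruler Games by Minimal Sufficient Reasons

**Theorem 2.** Fix $\Sigma$, $\Gamma$ and $h$, and consider a ruler game with $s=|\mathcal D|\cdot\sum_j|\mathcal A_j|$. We can construct:

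1. in time polynomial in $s$ and $m$, a system with $O(sm)$ states, with the effect $\Diamond\mathit{ok}$;
2. if $m=k2^k$, in time polynomial in $s$ and $k$, a system with $O(s)$ states that does not depend on $k$, with an effect of size $O(k)$.

In both cases, for every $d$, there is an explainer with delay $d$ iff there is a winning strategy with delay $d$. A Mealy machine for an explainer with delay 0 yields one for a winning strategy, with the same number of states. The set of propositions is fixed, and every good input has a finite MSR.

The player's move will be the one answer that the explainer leaves unmarked, and a passed test will be a witness. The difficulty is that the explainer must also handle inputs that already contain part of a witness. We add *probes* to make these inputs easy to explain.

*Proof.* There are three kinds of input propositions.

- *Controls:* one for each letter of $\Sigma\cup\{\#,\mathit{strict},\mathit{lenient}\}$.
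- *Data:* an *answer* for each letter of $\Gamma$, *triggers* $z_1,\dots,z_h$, and three *ruler bits* $f,b,c$.
- *Probes:* one proposition $p_\kappa$ for each pair $\kappa$ consisting of a *mode* in $\{0,1\}$ and a set of data propositions.

**The good inputs.** An input $\alpha$ is *well formed* if, for some time $v$, exactly one control holds at each time $0,\dots,v$, and these controls spell a word $x\#^i\mathit{strict}$ or $x\#^i\mathit{lenient}$ with $x\in\mathcal L(\mathcal D)$ and $i\geq0$.

For $t<|x|$, the mode at $t$ is 1 iff a trigger holds at some time before $t$. The *key* $\kappa_t$ consists of this mode and the data that hold at $t$. Such a time $t$ is *quiet* if $\kappa_t=(0,\emptyset)$, and *loud* otherwise. The *permitted* probe events are the events $\langle t+1,p_{\kappa_t}\rangle$ for loud $t$.

An interval $[t,|x|)$ is a *certificate* for $\mathcal A_j$ if exactly one answer holds at each of its times, its ruler bits encode a ruler, and $\mathcal A_j$ accepts its controls and answers with this ruler. The encoding is given below, and every ruler has one.

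We make $\alpha$ good iff it is well formed and:

- **(G1)** at most one answer holds at each time before $|x|$;
- **(G2)** every probe event that holds at a time up to $v$ is permitted;
- **(G3)** if a trigger holds before $|x|$, then the last control is *lenient* and $[t,|x|)$ is not a certificate for $\mathcal A_j$. Here $t$ is the first time with a trigger, and $j$ is least such that $z_j$ holds at $t$.

For a good input, the finite set $\{0,\dots,v\}\times\mathrm{IP}$ is an SR, so it contains an MSR.

**The system and the effect.** In case 1, the ruler bits encode the ruler that starts at the first $f$ of the interval, and has no ticks if there is no $f$. The system stores the previous key, runs $\mathcal D$ and $\mathcal A_j$, and counts modulo $m$. It outputs $\mathit{ok}$ at time $v$ iff the conditions above hold.

In case 2, we read $(f,b,c)$ as a letter of $C$. The ruler bits encode a ruler iff the part from their first flag on is a prefix of $K_k$, and the ticks are the wraps of this part. If there is no flag, there are no ticks. The system outputs $\mathit{on}$ throughout this part and $\mathit{start}$ at its first position.

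The system can compute the wraps and check everything except (K2) and (K3). At time $v$ it outputs $\mathit{ok}$ if these checks show that $\alpha$ is good. It outputs $\mathit{maybe}$ if they show that $\alpha$ is good exactly when (K2) or (K3) fails. The effect is $\Diamond\mathit{ok}\vee(\Diamond\mathit{maybe}\wedge\Diamond(\psi_2\vee\psi_3))$, where
$$\psi_2=\mathit{start}\wedge\bigvee_{0<i<k}\bigcirc^i(\mathit{on}\wedge f),$$
$$\psi_3=\mathit{on}\wedge\bigcirc^k\mathit{on}\wedge\big((f\oplus\bigcirc^kf)\vee(b\oplus c\oplus\bigcirc^kb)\big).$$
Nesting the next operators in $\psi_2$ gives size $O(k)$.

**From an explainer to a strategy.** Let $E$ have delay $d$, and let $x\in\mathcal L(\mathcal D)$. Consider the two inputs whose controls spell $x\#^d\mathit{strict}$ and $x\#^d\mathit{lenient}$, and in which nothing else ever holds. Both are good, and $E$ marks the same events on them before time $|x|$. Let $R$ be the set marked on the lenient input.

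All trigger events before $|x|$ are critical for the strict input, so they belong to $R$. All control and probe events up to $v$ are critical for the lenient input, so they belong to $R$ as well. By (G1) and sufficiency, at each time $t<|x|$ at most one answer is unmarked. Let $\sigma(x)[t]$ be the unique unmarked answer if there is one, and a fixed letter otherwise. This rule has delay $d$. If $d=0$, a Mealy machine for $E$ computes it after relabeling.

Fix $t<|x|$ and $j$, and take a witness for $\langle t,z_j\rangle\in R$. Up to $v$ it has the controls of the lenient input and no probes. Before $|x|$, its only trigger is $z_j$ at $t$, and at each time $i$ it has no answer other than $\sigma(x)[i]$. It is therefore well formed and satisfies (G1) and (G2). Since it is bad, $[t,|x|)$ is a certificate for $\mathcal A_j$. Thus $t$ passes $\mathcal A_j$ in the play $(x,\sigma(x))$.

**From a strategy to an explainer.** Let $\sigma$ be winning with delay $d$. Given a good $\alpha$, let $y=\sigma(x)$, and let $R$ consist of:

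1. all control events and all non-permitted probe events up to $v$;
2. all data events at loud times;
3. at each quiet time $t$, all answers other than $y[t]$;
4. all trigger events at quiet times.

Among good inputs, $R[t]$ is determined by $\alpha[0],\dots,\alpha[t+d]$. Hence this rule extends to a function with delay $d$ on all inputs.

*Sufficiency.* An $R$-variant is well formed, with the same $x$, the same last control, and the same triggers and modes as $\alpha$. It has the same key at every loud time of $\alpha$. At a quiet time $t$ of $\alpha$, its only possible answer is $y[t]$, so (G1) holds. The marked probes are false in $\alpha$, and the unmarked ones up to $v$ remain permitted, so (G2) holds. All times from the first trigger until $|x|$ are loud, so (G3) is inherited from $\alpha$.

*Minimality.* The events in item 1 are critical. For an event in item 2 at time $t$, flip it and make the unmarked event $\langle t+1,p_{\kappa_t}\rangle$ true. The key at $t$ has changed, so (G2) fails. For an event in item 3, make both it and the answer $y[t]$ true, so that (G1) fails.

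For $\langle t,z_j\rangle$ in item 4, make it true and distinguish two cases.

- Suppose $\alpha$ has a loud time after $t$, and let $i$ be the first. Its key $\kappa_i$ has mode 0, whereas the mode at $i$ is now 1. Making the unmarked event $\langle i+1,p_{\kappa_i}\rangle$ true violates (G2).
- Otherwise, all of $[t,|x|)$ is quiet in $\alpha$, so the answers given by $y$ and the ruler bits are unmarked there. As $t$ passes $\mathcal A_j$ in $(x,y)$, we can set them to form a certificate, which violates (G3). ∎

## 6 Explainers without Delay

We use two conventions in all ruler games below.

*The global test.* The DFA $\mathcal D$ requires that exactly the first letter of $x$ carries a tag. A test that accepts all untagged suffixes can then impose any regular condition on the whole play.

*The clock.* One track of the player's word must consist of blanks followed by a possibly empty prefix of $K_m$, whose first letter is tagged. The global test checks this format and (K1). A second test requires a tick at the current position $t$, and so sees position $t+m$. At non-blank positions it checks (K3), and at the tagged one it also checks (K2). The clock is correct iff these checks succeed everywhere.

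**Theorem 3.**

1. Deciding whether there is an explainer with delay 0 is 2EXPTIME-complete for the effect $\Diamond\mathit{ok}$, and 3EXPTIME-complete for LTL effects.
2. For every $m$ there is a system with $O(m)$ states on which $\Diamond\mathit{ok}$ has an explainer with delay 0, but none with fewer than $\exp_2(m)$ states. On one fixed system, the same holds for effects of size $O(k)$ with the bound $\exp_3(k)$.

*Proof.* Membership is given by Theorem 1. For the lower bounds, let $M=2^m$. The environment writes bits. The global test requires that the clock starts at position 0, that the player writes one tile on each flagged clock letter, and that the row starts are exactly the tiles at wraps.

We add a *column test*. It passes at $t$ unless all of the following hold:

- $t$ begins a block $B$;
- the last complete block $B'$ of the play lies in the row after that of $B$;
- the tiles of $B$ and $B'$ violate $V$.

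In that case, it requires a tick in $B$ and a tick in $B'$ at which the clock bits differ. Blocks have length $m$, so such a ruler exists iff $B$ and $B'$ hold different numbers.

If the tile word is $M$-consistent, all positions pass this test. Conversely, suppose that a winning strategy with delay 0 writes tiles number $p$ and $p+M$ that violate $V$. Extend or truncate $x$ so that the play ends at the flag after block $p+M$. The two tiles are unchanged, and the test fails at block $p$. Thus winning strategies with delay 0 write only $M$-consistent words.

*Item 1.* Fix an alternating machine as in (F4), and let $w$ be an input on which it uses fewer than $M$ cells. The global test also requires that the tile word is in $\mathcal L(\mathcal H_w)$ and that no complete row is in the rejecting state. Finally, a complete row that leaves a universal configuration must take the successor named by the environment's bit at the first position of that row.

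If the machine accepts $w$, the player wins with delay 0 by choosing existential successors from which it accepts. Suppose it rejects $w$. Against a strategy with delay 0, the environment knows the current configuration when a row begins, and names a successor from which the machine rejects. A winning strategy would then have to complete a rejecting row, a contradiction.

The automata have size $O(|w|)$. Taking $m$ polynomial in $|w|$ gives exponential space, and hence 2EXPTIME-hardness by Theorem 2(1). Taking $m=k2^k$ with $k$ polynomial gives doubly exponential space, and hence 3EXPTIME-hardness by Theorem 2(2).

*Item 2.* Let each tile carry one bit, and let $V$ be equality of these bits. The global test requires each tile of the first row to copy the environment's bit at its position. The player wins with delay 0 by repeating the first row, and she must do so. A Mealy machine must therefore reach different states after the $2^M=\exp_2(m)$ possible first rows. All automata of this game are fixed, so both claims follow from Theorem 2. ∎

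## 7 Explainers with Delay

**Theorem 4.**

1. Deciding whether there is an explainer with some delay is 3EXPTIME-complete for the effect $\Diamond\mathit{ok}$, and 4EXPTIME-complete for LTL effects.
2. For every $m$ there is a system with $O(m)$ states on which $\Diamond\mathit{ok}$ has an explainer with some delay, but none with delay below $\exp_3(m)$. On one fixed system, the same holds for effects of size $O(k)$ with the bound $\exp_4(k)$.

The column test no longer works, since a player with delay sees the end of the play coming. We let the environment write the tiling instead, and let the player point out errors. To prove the theorem, we first show that this verifies rows of doubly exponential width.

A *tiling game* consists of $\Delta,V,\mathcal H$, a width $M$, and a DFA $\mathcal W$ over $\Delta\times\{0,1\}$. A strategy is a length-preserving $\sigma:\Delta^*\to\{0,1\}^*$. It is winning if $\mathcal W$ accepts $(\tau,\sigma(\tau))$ for every $M$-tiling $\tau$.

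**Lemma 1.** Fix $\Delta,V,\mathcal W$. There are fixed alphabets and tests, and a DFA $\mathcal D$ of size $O(|\mathcal H|)$ computable from $\mathcal H$ in polynomial time, such that the following holds for every period $m$. Let $\lambda=m2^m$, and let the tiling game have width $M=2^\lambda$.

1. If the tiling game is won with some delay, then so is the ruler game.
2. If the ruler game is won with delay $d$, then so is the tiling game.

*Proof.* **The environment** writes a *main part* over $C$, followed by a nonempty sequence of *challenge bits*. The DFA $\mathcal D$ checks that:

- the main part satisfies (K1) and ends with a flagged letter;
- exactly the other flagged letters carry tiles, and the row starts are exactly the tiles at wraps;
- the tile word $\tau$ is in $\mathcal L(\mathcal H)$.

The main part is *sound* if its counter is a prefix of $K_\lambda$ and $\tau$ is $M$-consistent. Each $M$-tiling $\tau$ has exactly one sound main part $x_\tau$. Its tile number $i$ is at position $i\lambda$, and the block of this tile holds its column number $i\bmod M$.

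**The player** writes a clock and, at each position, a *move* bit and a *response* bit. She may also *select* positions. The global test requires at least one of the following.

- **(a)** $\mathcal W$ accepts $\tau$ with the move bits at the positions of the tiles.
- **(b)** The clock starts at a position $p$ and exposes a counter error. Precisely, let $p'$ be its next wrap, or $\infty$ if there is none. Either $p=0$ and the main part has a flag strictly between $p$ and $p'$, or $p'$ is in the main part and the environment's letters at $p,p'$ violate the relation in (K3).
- **(c)** The selected positions are exactly those of two complete blocks $B,B'$ of the main part. The block $B'$ lies in the row after that of $B$, their tiles violate $V$, and the clock starts at the first position of $B$.

These conditions are regular and do not depend on $m$. With a correct clock, $p'=p+\lambda$ if this position exists.

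In case (c), we must also check that $B$ and $B'$ hold the same number. Let $e$ be the last position of the play, and let $\mathrm{next}(t)$ be the first clock block that begins after $t$. A selected position $t$ is *hit* if:

- **(H1)** $t\equiv e\pmod m$;
- **(H2)** $\mathrm{next}(t)$ exists and is complete; and
- **(H3)** for every position $i$ of $\mathrm{next}(t)$, the last position of the play congruent to $i$ modulo $m$ carries a challenge bit equal to the clock bit at $i$.

The *challenge test* passes at $t$ iff $t$ is not hit, or the environment's counter bit at $t$ equals the response bit at $e$. A fixed DFA implements this test. Failure of (H1) is shown by a ruler that ticks at $t$ but not at $e$. Failure of (H2) is a regular condition. Failure of (H3) is shown by a ruler that has a tick in $\mathrm{next}(t)$ and a mismatching last tick.

**Item 1.** With delay $d\lambda$, the player chooses her move bits by a winning strategy with delay $d$ for the tiling game. If the main part is sound, she leaves the clock blank and selects nothing, and (a) holds.

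Otherwise, let $q$ be the first position at which one of the following occurs.

- The counter stops being a prefix of $K_\lambda$. If $q<\lambda$, then (K2) fails, and she starts the clock at 0. If $q\ge\lambda$, then (K3) fails, and she starts it at $q-\lambda$. She selects nothing, and (b) holds.
- The counter is correct up to $q$, and the flag at $q$ completes a block $B'$ whose tile violates $V$ with the tile of the block $B$ that is $M$ blocks earlier. She selects both blocks and starts the clock at $B$, so (c) holds.

She starts the clock at most $(M+1)\lambda$ positions before $q$, so delay $(M+1)\lambda$ suffices for these actions.

It remains to respond in the second case. Suppose $t$ and $t'$ are both hit. By (H1), $t\equiv t'\pmod m$, so $\mathrm{next}(t)$ and $\mathrm{next}(t')$ begin at the same distance after $t$ and $t'$. By (H3), these two clock blocks hold the same number. Therefore $t\equiv t'\pmod\lambda$. Since $B$ and $B'$ hold the same number, the environment's bits at $t$ and $t'$ agree. At every position, the player responds with the common bit of the positions that would be hit if the play ended there, and with 0 if there are none.

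**Item 2.** Fix a winning strategy with delay $d$ and an $M$-tiling $\tau$. Consider the plays on the words $x_\tau0^du$ with $u\in\{0,1\}^+$. All of them are won, so their clocks are correct. The player's letters on $x_\tau$ do not depend on $u$, and hence neither does the truth of (a) or (c). Condition (b) fails because $x_\tau$ is sound.

Suppose (c) holds. Since $\tau$ is $M$-consistent, $B$ and $B'$ hold different numbers. So there are $t$ in $B$ and $t'$ in $B'$ with $t\equiv t'\pmod\lambda$ and with different bits. The clock blocks $\mathrm{next}(t)$ and $\mathrm{next}(t')$ hold the same number, which does not depend on $u$.

Choose $u$ of length at least $2m$ such that $e\equiv t\pmod m$, and choose its last $m$ bits to satisfy (H3) for $t$. Then both $t$ and $t'$ are hit. The response cannot equal both bits, a contradiction.

Hence (a) holds, and the move bits win the tiling game. The move at tile $i$ depends only on positions up to $i\lambda+d\le(i+d)\lambda$ of $x_\tau0^\omega$. These are determined by letters $0,\dots,i+d$ of $\tau\#^\omega$, so this strategy has delay $d$. ∎

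*Proof (of Theorem 4).* *Item 1.* Membership is given by Theorem 1. For hardness we use the waiting technique of Klein and Zimmermann [10]. Fix an alternating machine $Z$ as in (F4), and let $w$ be an input on which it uses fewer than $M$ cells.

We make $Z$ nondeterministic as follows. In a universal configuration, it takes an *ask* step and any number of *wait* steps, none of which changes the configuration of $Z$. It then takes an *answer* step to successor 0 or 1. Take the tiles of this machine and the DFA $\mathcal H_w$. Let $\mathcal W$ accept iff no complete row is in the accepting state, or the choice in some complete answer row differs from the player's bit at the first tile of the preceding ask row.

If $Z$ rejects $w$, the player wins with delay $M$. At the first tile of an ask row she sees the whole configuration, and names a successor from which $Z$ rejects. No computation that follows her choices reaches the accepting state.

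If $Z$ accepts $w$, consider any strategy with any delay $d$. The environment chooses existential successors from which $Z$ accepts. After each ask row it writes $d$ wait rows, which determine the player's bit, and it answers with that bit. After finitely many steps it completes an accepting row, and the player loses.

Thus the tiling game is won with some delay iff $Z$ rejects $w$. We have $M\ge\exp_2(m)$, and $M\geq\exp_3(k)$ when $m=k2^k$. Both complexity classes are closed under complement, so Lemma 1, Theorem 2 and (F4) give the two hardness results.

*Item 2.* Let a tile be a letter of $C$ with one extra bit, and let the flagged tiles be the row starts. Let $V$ be the relation in (K3). Let $\mathcal H$ check (K1) and that the word ends at its second wrap. By Observation 1, the $M$-tilings are the prefix of $K_M$ of length $M2^M+1$, with arbitrary extra bits.

Let $\mathcal W$ require that the player's first bit equals the extra bit of the last tile. This game is won with delay $M2^M$ and with no smaller delay. By Lemma 1, the least delay in the ruler game is finite and at least $2^M\ge\exp_3(m)$. For $m=k2^k$ this is at least $\exp_4(k)$. All automata of the game are fixed, so Theorem 2 gives both claims. ∎

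**Remark 1 (Contrastive explanations).** Suppose we instead require the explainer to output the inputs of a minimal contrastive explanation [6]. This is a bad sequence $\beta$ whose set of differences from $\alpha$ is inclusion-minimal. The existence of a strictly closer bad sequence is recognized by an NBA with $2N$ states. By (F1) and (F2), the specification then has a DPA with $2^{\mathrm{poly}(N)}$ states and $\mathrm{poly}(N)$ priorities. For LTL effects, the two existence problems are thus in 2EXPTIME and 3EXPTIME. By the time hierarchy theorem, they are strictly easier than their counterparts for sufficient reasons.

## 8 Related Work

*Explanations of traces.* Our definitions of reasons are those of [6]. On finite words, Cuartas Granada, Ignatiev and Stuckey [3] compute a minimal explanation of a DFA's decision in polynomial time. Fionda, Ielo and Ricca [5] show that recognizing a minimal abductive explanation for finite-trace LTL is DP-complete. Temporal actual causes are synthesized in [4], and their complexity is studied in [1]. In all these works, the whole trace is given in advance. Winter and Zimmermann [18] use transducers with delay to explain HyperLTL model-checking results. Their explanations are Skolem functions, with no minimality requirement. We know of no earlier bounds for producing MSRs on the fly.

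*Games with delay.* Delay games go back to Hosch and Landweber [9], and were revisited by Holtmann, Kaiser and Thomas [8]. The closest technical work is that of Klein and Zimmermann. They prove tight exponential bounds for DPAs [10], and tight triply exponential bounds for LTL and for alternating automata [11]. These lower bounds choose the winning condition freely, whereas ours must always say that the output is an MSR.

From [10] we take the idea that the environment writes the computation and waits for the player's choices, while the player reports errors. Nested counters are due to Stockmeyer [15]. Simulating an alternating machine while an opponent picks the cell to be checked is also classical [14, 16]. Our contribution is the simulation in Theorem 2, together with games that fit the restricted tests it provides.

## 9 Conclusions

We determined the cost of extending the synthesis of minimal sufficient reasons from one given trace to all traces of a running system. The extension is decidable. For LTL effects it is one exponential harder than reactive synthesis, both with and without delay. Even for $\Diamond\mathit{ok}$, a system that can be explained with bounded delay may require a triply exponential wait.

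Our reduction relies on the environment's ability to postpone the verdict on the effect. It therefore does not cover safety effects, whose exact complexity we leave open.

## References

1. M. Carelli, B. Finkbeiner, J. Siber. Closure and complexity of temporal causality. LICS 2025.
2. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. J. ACM 28(1), 1981.
3. J. Cuartas Granada, A. Ignatiev, P. Stuckey. A formal framework for the explanation of finite automata decisions. arXiv:2602.13351, 2026.
4. B. Finkbeiner, H. Frenkel, N. Metzger, J. Siber. Synthesis of temporal causality. CAV 2024.
5. V. Fionda, A. Ielo, F. Ricca. Formal explanations for linear temporal logic over finite traces. arXiv:2610.35169, 2026.
6. H. Frenkel, N. Rutman Moshe. Sufficient reasons and explanations for reactive systems. arXiv:2610.02184, 2026.
7. E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games.* LNCS 2500, 2002.
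8. M. Holtmann, Ł. Kaiser, W. Thomas. Degrees of lookahead in regular infinite games. LMCS 8(3), 2012.
9. F. Hosch, L. Landweber. Finite delay solutions for sequential conditions. ICALP 1972.
10. F. Klein, M. Zimmermann. How much lookahead is needed to win infinite games? LMCS 12(3), 2016; corrected version, arXiv:1412.3701.
11. F. Klein, M. Zimmermann. Prompt delay. FSTTCS 2016.
12. S. Miyano, T. Hayashi. Alternating finite automata on ω-words. TCS 32, 1984.
13. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. LMCS 3(3), 2007.
14. R. Rosner. *Modular Synthesis of Reactive Systems.* PhD thesis, Weizmann Institute, 1992.
15. L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic.* PhD thesis, MIT, 1974.
16. M. Vardi, L. Stockmeyer. Improved upper and lower bounds for modal logics of programs. STOC 1985.
17. M. Vardi, P. Wolper. An automata-theoretic approach to automatic program verification. LICS 1986.
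18. S. Winter, M. Zimmermann. Tracy, traces, and transducers: Computable counterexamples and explanations for HyperLTL model-checking. arXiv:2404.18280, 2024.
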